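# Interactive Submodular Bandits Beyond 1 − 1/e

Claude

*Autonomous unpublished manuscript*

## Abstract

In the interactive submodular bandit of Chen, Krause and Karbasi, a learner builds one set per user, one item at a time, from noisy marginal gains of bounded RKHS norm. The known guarantees for this model compare the learner with a $1-1/e$ fraction of the optimum. We improve this factor under the same assumptions. Our algorithm, SM-Plan, earns a $1-1/e+\Omega(1/(1+\gamma_T))$ fraction of the optimum up to an additive $O(\gamma_T\sqrt T)$, where $\gamma_T$ is the maximum information gain. In the worst case, both the gain in the factor and the additive term are optimal up to logarithms. For kernels of rank $d\ge2$, we show that the best factor compatible with sublinear regret at every confidence level is $1-\frac1e+\frac1{2ed}+O(d^{-2})$. If the number of visits of each user is announced, it is exactly $1-(1-1/d)^d$. The results are statistical: SM-Plan takes exponential time, and its guarantees cannot be met in polynomial time unless P = NP.

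## 1 Introduction

A recommender that meets the same users repeatedly has to learn their tastes while serving them, and it cannot take a recommendation back. Chen, Krause and Karbasi [4] modelled this as the interactive submodular bandit. Each user has an unknown monotone submodular payoff, users arrive in an arbitrary order, and each visit adds one item to the user's set. Their algorithm, SM-UCB, selects the item with the largest upper confidence bound. Its payoff $\mathrm{ALG}_T$ satisfies

$$\mathcal R_T:=(1-1/e)\,\mathrm{OPT}_T-\mathrm{ALG}_T=\tilde O(\gamma_T\sqrt T).$$

Later advances in contextual bandits sharpen the right-hand side, but they leave more than a third of the optimum outside the comparison.

The factor $1-1/e$ is usually justified by computational hardness. We ask what factor the available *information* permits. A learner that looks several items ahead can beat the greedy algorithm, but only while its predictions hold, and each wrong prediction leaves irrevocable choices behind. We show that the answer is governed by how often a plan can be refuted. Write

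$$\alpha(N)=1-(1-1/N)^N,\qquad N\ge2 .$$

This function decreases from $3/4$ to $1-1/e$. Our results are as follows.

- **General kernels.** For every arrival order, SM-Plan attains the factor $\alpha(\gamma_T+4)$ with additive error $O(\gamma_T\sqrt T)$. In particular, $\mathcal R_T$ is negative once $\mathrm{OPT}_T\gg\gamma_T^2\sqrt T$.
- **Kernels of rank $d$.** Any factor below $\alpha(d+3)$ is attainable with error $\tilde O(\sqrt T)$, where the constant depends on $d$ and on the factor. With announced budgets, so is any factor below $\alpha(d)$.
- **Lower bounds.** No algorithm guarantees more than $\alpha(d)$ with high probability, even without noise. In expectation, none guarantees more than $1-1/e+O(\log d/d)$.

## 2 Problem Formulation

We use the model of [4]. Let $\Omega$ be a finite set of items. User $j$ has a context $\phi_j$ and a monotone submodular payoff $f_j:2^\Omega\to\mathbb R$ with $f_j(\varnothing)=0$. For a set function $h$, write $h(x|S)=h(S\cup\{x\})-h(S)$. For $z=(x,S,\phi_j)$ with $x\notin S$, let $\Delta(z)=f_j(x|S)$.

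In round $t$ a user $j$ arrives, holding the set $S$ selected for her so far. The learner adds an item $x\notin S$ and observes

$$y_t=\Delta(z_t)+\epsilon_t,\qquad z_t=(x,S,\phi_j).$$

Arrivals may depend on the past, and no user arrives more than $|\Omega|$ times. Given the past and $z_t$, the noise has mean zero and satisfies $|\epsilon_t|\le\sigma$. For a fixed arrival order and a deterministic learner, this is the noise condition of [4].

The function $\Delta$ lies in the separable RKHS $\mathcal H$ of a known kernel $k$, with $\|\Delta\|_k\le B$ and the usual normalization $k(z,z)\le1$. The *rank* of $k$ is $\dim\mathcal H$.

After $T$ rounds, user $j$ has made $T_j$ visits and holds the set $S_j$. Put

$$\mathrm{OPT}_{T,j}=\max_{|S|\le T_j}f_j(S),\qquad \mathrm{OPT}_T=\sum_j\mathrm{OPT}_{T,j},\qquad \mathrm{ALG}_T=\sum_jf_j(S_j).$$

As in [4], the learner does not know the budgets $T_j$. We also consider *announced budgets*, where $T$ is fixed and $T_j$ is revealed at the first visit of user $j$.

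Fix a regularizer $\lambda>0$; the choice in [4] is $\lambda=\sigma^2$. Let $\mathbf K_t$ be the Gram matrix of $z_1,\dots,z_t$, let $\mathbf k_t(z)=(k(z_s,z))_{s\le t}$ and $\mathbf y_t=(y_s)_{s\le t}$, and define

$$\mu_t(z)=\mathbf k_t(z)^\top(\mathbf K_t+\lambda \mathbf I)^{-1}\mathbf y_t,\qquad \sigma_t^2(z)=k(z,z)-\mathbf k_t(z)^\top(\mathbf K_t+\lambda \mathbf I)^{-1}\mathbf k_t(z).$$

The information gain is $I_t=\frac12\ln\det(\mathbf I+\mathbf K_t/\lambda)$, with $I_0=0$. Its supremum over all sequences of $T$ points is $\gamma_T$. A kernel of rank at most $d$ has $\gamma_T\le\frac d2\ln(1+T/(d\lambda))$. For $\delta\in(0,1)$, set

$$\beta_T=\Big(B+\sigma\sqrt{2(\gamma_T+\ln(1/\delta))/\lambda}\Big)^2,\qquad C_1=\frac{8}{\ln(1+1/\lambda)}.$$

## 3 Main Results

SM-Plan uses a confidence width $w_t$ and an index $U_t$ in which that width is inflated by a parameter $\Lambda$:

$$w_t(z)=\Big(B+\sigma\sqrt{2(I_{t-1}+\ln(1/\delta))/\lambda}\Big)\sigma_{t-1}(z),\qquad U_t(z)=\mu_{t-1}(z)+\Lambda w_t(z).$$

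A monotone submodular function $h$ with $h(\varnothing)=0$ is *plausible* for user $j$ in round $t$ if some $g\in\mathcal H$ satisfies

$$h(x|S)=g(z)\quad\text{and}\quad |g(z)-\mu_{s-1}(z)|\le w_s(z)$$

for all $z=(x,S,\phi_j)$ and all $s\le t$. The plausible functions form a compact polytope. If it is empty, the algorithm selects any new item.

---

**Algorithm 1** SM-Plan

**Input:** $\lambda$, $\delta$, inflation $\Lambda\ge7$, tolerance $\eta\in[0,1/2]$.

In round $t$, let $j$ be the arriving user and $S$ her current set.

1. Suppose $j$ has an unfinished plan $(h,\rho,A)$ with next item $x$. If $U_t(x,S,\phi_j)\ge h(x|S)-\eta\rho$, select $x$ and go to line 6. Otherwise *abandon* the plan.
2. Set $\ell=\min\{|S|+1,|\Omega\setminus S|\}$. With announced budgets, set $\ell=T_j-|S|$ instead.
3. Choose a plausible $h$ and a set $A\subseteq\Omega\setminus S$ of size $\ell$ that jointly maximize the *rate* $\rho=(h(S\cup A)-h(S))/\ell$.
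4. If some $x\notin S$ has $U_t(x,S,\phi_j)\ge2\rho$, select it, store no plan, and go to line 6.
5. Order $A$ greedily under $h$, starting from $S$. Store the plan $(h,\rho,A)$ and select its first item.
6. Observe $y_t$ and update the estimates.

---

Let $\Gamma_j=I_{t}-I_{s-1}$, where $s$ and $t$ are the first and last visits of user $j$ up to round $T$. This is the information gained during her lifetime, and $\Gamma_j\le\gamma_T$.

**Theorem 1.** *Run SM-Plan with $\Lambda=7$ and $\eta=0$, without announced budgets. With probability at least $1-\delta$, for all $T\ge1$,*

$$\mathrm{ALG}_T\ \ge\ \sum_j\alpha(\lfloor\Gamma_j\rfloor+4)\,\mathrm{OPT}_{T,j}-4\sqrt{C_1T\beta_T\gamma_T}.$$

*In particular,*

$$\mathcal R_T\ \le\ 4\sqrt{C_1T\beta_T\gamma_T}-\frac{\mathrm{OPT}_T}{e(2\gamma_T+9)}.$$

For $\lambda=\sigma^2$ we have $\beta_T\le2B^2+4\gamma_T+4\ln(1/\delta)$, whereas [4] uses $2B^2+300\gamma_T\ln^3(T/\delta)$. That saving comes from known concentration bounds. The new feature is the negative term.

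When the rank is finite, the factor can be made independent of $T$.

**Theorem 2.** *Let $k$ have rank at most $d$. Fix an integer $n\ge\max\{d,2\}$ and $\eta\in(0,1/2]$, and run SM-Plan with*

$$\Lambda=3\big(16(n+1)/\eta\big)^{(n+1)/(n+1-d)}.$$

*With probability at least $1-\delta$, for all $T\ge1$,*

$$\mathrm{ALG}_T\ \ge\ (1-\eta)\,\alpha(n+3)\,\mathrm{OPT}_T-\Lambda\sqrt{C_1T\beta_T\gamma_T}.$$

*With announced budgets, the same bound holds at the horizon $T$ with $\alpha(n)$ in place of $\alpha(n+3)$.*

The choice $n=d$ gives the best factor, with $\Lambda$ exponential in $d$. For $d\ge2$, the choice $n=2d-1$ and $\eta=1/(36d)$ gives a factor of at least $1-\frac1e+\frac1{36d}$ with error $\tilde O(d^5\sqrt T)$.

Our lower bounds use a single user and $B=1$. They apply to randomized algorithms that know $T$ and have unlimited computation.

**Theorem 3.** *In each case below, there is a kernel of rank at most $d$ on which every algorithm has an instance with the stated property.*

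*(a) Let $2\le n\le d$ be integers and $T\ge1$. There is no noise, $\mathrm{OPT}_T=T/\sqrt d$, and $\mathrm{ALG}_T\le\alpha(n)\mathrm{OPT}_T$ with probability at least $(d-n+1)/d$.*

*(b) Let $d$ be a sufficiently large multiple of 16 and $T\ge1$. There is no noise, $\mathrm{OPT}_T=T/\sqrt d$, and $\mathrm{ALG}_T\le(1-1/e+O(\log d/d))\mathrm{OPT}_T$ with probability $1-e^{-\Omega(d)}$.*

*(c) Let $d$ be a multiple of 4 and $T\ge d^2$. The noise level is $3/2$, and $\mathbb E\mathcal R_T\ge d\sqrt T/64$.*

These kernels have $\gamma_T=O(d\log T)$ for fixed $\lambda$. Hence (b) and (c) show that neither term in the regret bound of Theorem 1 can be improved in general by more than logarithmic factors.

To state the sharp threshold, fix $B=\sigma=1$. Call a factor $a$ *attainable in rank $d$* if, for every $\delta$, some algorithm that is given $T$ ensures $\mathrm{ALG}_T\ge a\,\mathrm{OPT}_T-o(T)$ with probability at least $1-\delta$. The $o(T)$ term must be uniform over instances of rank at most $d$.

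**Corollary 4.** *Let $d\ge2$. With announced budgets, the largest attainable factor is exactly $1-(1-1/d)^d$. Without them, the supremum of the attainable factors lies in $[\alpha(d+3),\alpha(d)]$, and therefore equals*

$$1-\frac1e+\frac1{2ed}+O(d^{-2}).$$

All proofs are in the Appendix. The upper bounds rest on two facts. First, following a plan for a fraction $\tau$ of the budget multiplies the gap to the optimum by $1-\tau$, whereas greedy steps only ensure $e^{-\tau}$. Second, plans are rarely abandoned. Each abandoned plan costs more than one nat of information, and with a large $\Lambda$ each harmful one costs a whole dimension. We now describe some consequences.

**Few simultaneous users.** Suppose that each round lies in the lifetime of at most $C$ users and that each user makes at most $K$ visits. Then $\sum_j\Gamma_j\le C\gamma_T$, so at most $C\gamma_T$ users have $\Gamma_j\ge1$. Theorem 1 gives the factor $\alpha(4)=175/256>0.683$ for every kernel, at an extra additive cost of at most $BKC\gamma_T$.

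**Linear submodular bandits.** The payoffs of Yue and Guestrin [19] are nonnegative combinations of $d$ known submodular functions, so they have rank at most $d$. The instances in Theorem 3(a) are of this form. Corollary 4 therefore also holds for this class of payoffs in the interactive protocol.

**SM-UCB does not attain these bounds.** Take two groups of $T$ items. Let $f(S)=T[1-(1-s_1/T)(1-1/T)^{s_2}]$, where $s_i$ counts the items of $S$ in group $i$, and let $k(z,z')=\Delta(z)\Delta(z')$. Without noise, the index of SM-UCB is a positive multiple of $\Delta$. If ties favour group 2, it earns $\alpha(T)T=(1-1/e)T+O(1)$, while $\mathrm{OPT}_T=T$.

**Computation.** Line 3 takes time exponential in $|\Omega|$. Given a maximum coverage instance, one can scale it, form its rank-one kernel as above, and present it to polynomially many users in succession. The factor $175/256$ then yields an approximation ratio above $1-1/e$, which is NP-hard to achieve [8]. So no deterministic polynomial-time algorithm satisfies Theorem 1 unless P = NP.

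## 4 Related Work

Chen, Krause and Karbasi [4] bound $\mathcal R_T$ by the regret of a contextual Gaussian process bandit [11, 16]. Narang et al. [12] extended this approach to weakly submodular and submodular-plus-supermodular payoffs and reduced its running time. For general submodular payoffs their factor is still $1-1/e$.

Any bandit algorithm that tolerates adaptive contexts can be used in the reduction of [4]. Self-normalized bounds [1, 2, 5] give $O(\gamma_T\sqrt T)$, and Whitehouse, Wu and Ramdas [18] improve this for some kernels by tuning $\lambda$. Theorem 1 allows the same tuning. For small item sets and linear kernels, SquareCB [9] and the algorithms of Jin [10] have smaller additive terms, such as $\tilde O(|\Omega|^{1/4}\sqrt{dT})$ for $|\Omega|\le d$. We do not improve those terms. All these bounds on $\mathcal R_T$ are nonnegative, however, so Theorem 1 is stronger than each of them once $\mathrm{OPT}_T\gg\gamma_T^2\sqrt T$. Tajdini, Jain and Jamieson [17] prove near-minimax bounds in a different protocol, where a whole set is chosen afresh in every round.

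For a *known* function, Nemhauser, Wolsey and Fisher [14] analyzed greedy selection in blocks, where $N$ equal blocks give the factor $\alpha(N)$. Bienkowski et al. [3] showed that a known function has an ordering that is 1.373-competitive for all budgets at once. Lemma 2 below builds on the block analysis and on the doubling of block sizes that is standard in incremental optimization.

Bounding policy changes by a determinant is due to Abbasi-Yadkori, Pál and Szepesvári [2]. Our count of refuted plans in finite rank is in the spirit of the eluder dimension [15]. The lower bounds hide an optimal set, as in Nemhauser and Wolsey [13]. Part (b) also uses the counting argument from coin weighing [7], and part (c) adapts the standard product construction for linear bandits [6].

Our contribution is to determine how much of the advantage of looking ahead survives when the payoff must be learned through irrevocable choices. To our knowledge, neither a factor above $1-1/e$ for general payoffs in this model nor the threshold in Corollary 4 was known before.

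# Appendix

### Confidence bounds

Let $\psi(z)=k(z,\cdot)$ and $V_t=\lambda\,\mathrm{Id}+\sum_{s\le t}\psi(z_s)\psi(z_s)^\top$. Then

$$\sigma_t^2(z)=\lambda\|\psi(z)\|_{V_t^{-1}}^2,\qquad \mu_t-\Delta=V_t^{-1}\Big(\sum_{s\le t}\epsilon_s\psi(z_s)-\lambda\Delta\Big).$$

We use the self-normalized inequality of [1], as stated in [18, Theorem 1]. For predictable points and conditionally $\sigma$-sub-Gaussian noise, with probability at least $1-\delta$,

$$\Big\|\sum_{s\le t}\epsilon_s\psi(z_s)\Big\|_{V_t^{-1}}\le\sigma\sqrt{2(I_t+\ln(1/\delta))}\quad\text{for all }t .$$

Our noise qualifies by Hoeffding's lemma. We work on this event throughout the proofs of Theorems 1 and 2.

By Cauchy–Schwarz, $|\Delta(z)-\mu_{t-1}(z)|\le w_t(z)$ for all $t$ and $z$. Hence the true payoff is always plausible, and

$$\Delta(z)+(\Lambda-1)w_t(z)\ \le\ U_t(z)\ \le\ \Delta(z)+(\Lambda+1)w_t(z).\tag{1}$$

For $z=(x,S,\phi_j)$, abbreviate $h(z)=h(x|S)$. If $h$ is plausible for user $j$ in round $t$, then

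$$h(z)\le U_t(z),\qquad |h(z)-\Delta(z)|\le2w_s(z)\quad\text{for all }s\le t.\tag{2}$$

Finally, $2I_T=\sum_{t\le T}\ln(1+\sigma_{t-1}^2(z_t)/\lambda)$, and $v\ln(1+1/\lambda)\le\ln(1+v/\lambda)$ for $v\in[0,1]$. Thus $\sum_{t\le T}\sigma^2_{t-1}(z_t)\le C_1\gamma_T/4$, and Cauchy–Schwarz gives

$$\sum_{t\le T}w_t(z_t)\le\tfrac12\sqrt{C_1T\beta_T\gamma_T}.\tag{3}$$

### The progress of one user

Fix $T$ and a user $j$ with $T_j\ge1$. Write $f=f_j$, $K=T_j$ and $O=\mathrm{OPT}_{T,j}$.

Split her visits into *segments*, starting a new one whenever line 3 is executed. A segment is either a *single step* taken in line 4, or a *run* consisting of the items selected from one plan. Unless it is the last segment, a run is either completed or abandoned by round $T$.

For segment $r$, let $S^r$ be its starting set, $\ell_r$ the number of items selected in it, and $\rho_r$ the rate computed in line 3. Put $\tau_r=\ell_r/K$ and $G_r=O-f(S^r)$. Then $\sum_r\tau_r=1$ and $0\le G_r\le O$.

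**Lemma 1.** *Every segment satisfies $\rho_r\ge G_r/K$.*

*Proof.* The length $\ell$ in line 2 is at most $K$ and at most $|\Omega\setminus S^r|$. Let $S^*$ attain $O$, and order $S^*\setminus S^r$ greedily under $f$, starting from $S^r$. There are at most $K$ increments. They are nonincreasing by submodularity, and their sum is at least $G_r$ by monotonicity. So the first $\ell$ items, padded with arbitrary new items if necessary, gain at least $\ell G_r/K$. Since $f$ is plausible, this choice is feasible in line 3. ∎

Call a run *slow* if $\rho_r<2G_r/K$. Call all other runs, and all single steps, *fast*. Let $E=(\Lambda+1)\sum_tw_t(z_t)$, where the sum is over this user's visits up to round $T$.

**Lemma 2.** *Suppose at most $q$ slow runs are abandoned by round $T$. Let $N\ge q+4$, or let $N\ge\max\{q+1,2\}$ if budgets are announced. Then*

$$f(S_j)\ge(1-\eta)\alpha(N)O-E.$$

*Proof.* **Step 1: contraction of the gap.** Let $D_r$ be the increase of $f$ in segment $r$, and let $E_r$ be that segment's share of $E$.

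In a run, the greedy order makes the planned increments nonincreasing, so the first $\ell_r$ of them sum to at least $\rho_r\ell_r$. Every selected item satisfies $U_t(z_t)\ge h(z_t)-\eta\rho_r$. This follows from (2) for the first item and from line 1 for the others. By (1),

$$D_r+E_r\ge(1-\eta)\rho_r\ell_r.$$

In a single step, $D_r+E_r\ge2\rho_r$. Define $E_r'=(\eta D_r+E_r)/(1-\eta)\ge0$, so that $D_r+E_r'=(D_r+E_r)/(1-\eta)$. By Lemma 1 and the definition of a fast segment, $D_r+E'_r$ is at least $\tau_rG_r$ for a slow segment and at least $2\tau_rG_r$ for a fast one. The gap after the segment therefore satisfies

$$G_r-D_r\le\begin{cases}(1-\tau_r)G_r+E'_r&\text{if $r$ is slow,}\\ e^{-2\tau_r}G_r+E'_r&\text{if $r$ is fast.}\end{cases}$$

All the multipliers lie in $[0,1]$. With $X=\sum_{r\text{ slow}}\tau_r$, iteration gives

$$O-f(S_j)\le\Pi\,O+\frac{\eta f(S_j)+E}{1-\eta},\qquad \Pi=e^{-2(1-X)}\prod_{r\text{ slow}}(1-\tau_r).$$

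This rearranges to $f(S_j)\ge(1-\eta)(1-\Pi)O-E$. It remains to show that $\Pi\le(1-1/N)^N$.

**Step 2: slow runs are long.** We claim that

$$\sum_{r\text{ slow}}\tau_r^2\ge X^2/N.\tag{4}$$

With announced budgets, a completed run is the last segment. So there are at most $q+1$ slow runs, and (4) follows from Cauchy–Schwarz.

Otherwise, let $\mathcal C$ be the set of completed slow runs other than the last segment. Such a run does not exhaust $\Omega$, so its length is $|S^r|+1$. It is therefore longer than all earlier segments together. For $\tau\ge Y\ge0$ we have $Y^2/3+\tau^2\ge(Y+\tau)^2/3$. Induction gives

$$\sum_{r\in\mathcal C}\tau_r^2\ge\frac13\Big(\sum_{r\in\mathcal C}\tau_r\Big)^2.$$

At most $q+1$ slow runs lie outside $\mathcal C$. By Cauchy–Schwarz,

$$X^2\le(q+4)\Big[\frac13\Big(\sum_{r\in\mathcal C}\tau_r\Big)^2+\sum_{r\text{ slow},\,r\notin\mathcal C}\tau_r^2\Big],$$

which proves (4).

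**Step 3: the product.** Suppose $X>0$. Jensen's inequality with weights $\tau_r/X$, together with (4), gives $\sum_{r\text{ slow}}\tau_r^p\ge X(X/N)^{p-1}$ for every integer $p\ge1$. Summing the series $-\ln(1-\tau)=\sum_p\tau^p/p$ yields

$$\prod_{r\text{ slow}}(1-\tau_r)\le(1-X/N)^N.$$

This also holds for $X=0$. The function $2X+N\ln(1-X/N)$ is nondecreasing on $[0,1]$ because $N\ge2$. So the resulting bound on $\Pi$ is largest at $X=1$, where it equals $(1-1/N)^N$. ∎

### Proof of Theorem 1

Consider a plan with model $h$ that is stored in round $s$ and abandoned in round $t$. Let $z$ be the point that fails the test in line 1. By (1) and (2),

$$\Delta(z)+6w_t(z)\le U_t(z)<h(z)\le\Delta(z)+2w_s(z).$$

The multiplier of $\sigma_{t-1}$ in $w_t$ is nondecreasing in $t$. Hence $\sigma_{s-1}(z)>3\sigma_{t-1}(z)$.

The operator $V_{s-1}^{-1/2}V_{t-1}V_{s-1}^{-1/2}$ is the identity plus a positive semidefinite operator of finite rank. Its norm is therefore at most its determinant, which is $e^{2(I_{t-1}-I_{s-1})}$. It follows that

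$$\sigma_{s-1}(z)\le e^{I_{t-1}-I_{s-1}}\sigma_{t-1}(z),$$

and so $I_{t-1}-I_{s-1}>\ln3>1$.

For a given user, the intervals $[s,t-1]$ of abandoned plans are disjoint and lie within her lifetime. Thus at most $\lfloor\Gamma_j\rfloor$ of her plans are abandoned. Apply Lemma 2, sum over users, and use (3) with $\Lambda+1=8$. This proves the first inequality.

The second follows from $\Gamma_j\le\gamma_T$ and

$$(1-1/N)^N\le e^{-1-1/(2N)}\le\frac1e-\frac1{e(2N+1)}.\qquad∎$$

### Proof of Theorem 2

Fix $T$ and a user, with the notation above. If $f(S_j)\ge3O/4$, the conclusion of Lemma 2 holds for every $N\ge2$. So assume $f(S_j)<3O/4$. We show that at most $n-1$ slow runs are abandoned. The theorem then follows from Lemma 2 and (3), because $(\Lambda+1)/2\le\Lambda$.

Suppose that $n$ slow runs are abandoned, and number them $1,\dots,n$ in time order. Run $i$ has model $h_i$ and rate $\rho_i$. It starts in round $s_i$ and is abandoned in round $t_i$ at a point $z^i$. Let $z^0$ be the first point selected in run 1, and put $t_0=s_1$. Then $t_i\le s_c$ whenever $i<c$.

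Let $R=2O/K>0$. Every gap exceeds $O/4$, so Lemma 1 and slowness give

$$R/8<\rho_i<R.$$

Set $g_0=\Delta$, and $g_c=h_c-\Delta$ for $1\le c\le n$. On this user's points, each $g_c$ agrees with an element of $\mathcal H$. Hence the matrix

$$M_{ic}=\frac{8}{\eta R}\,g_c(z^i),\qquad 0\le i,c\le n,$$

has rank at most $d$. We show that it is nearly triangular.

**Entries on or below the diagonal.** When plan $c$ was stored, the test in line 4 failed, so every available item had index below $2R$. By (2), the marginal gains of $h_c$ and $f$ at the starting set lie in $[0,2R]$. By monotonicity and submodularity, the same holds at every larger set. Thus $\Delta(z^i)\in[0,2R]$ for all $i$, and $h_c(z^i)\in[0,2R]$ for $1\le c\le i$. Consequently $|M_{ic}|\le16/\eta$ for $c\le i$.

**Entries above the diagonal.** We have $U_{t_i}(z^i)\le2R$ for every $i$. For $i=0$ this is again the failed test in line 4. For $i\ge1$ it follows from $U_{t_i}(z^i)<h_i(z^i)$. Since $\Delta\ge0$, (1) gives $w_{t_i}(z^i)\le2R/(\Lambda-1)$. For $c>i$, (2) then yields

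$$|h_c(z^i)-\Delta(z^i)|\le\frac{4R}{\Lambda-1},\qquad\text{so}\qquad |M_{ic}|\le\frac{32}{\eta(\Lambda-1)}.\tag{5}$$

**Diagonal entries.** For $i\ge1$, abandonment gives

$$g_i(z^i)\ge h_i(z^i)-U_{t_i}(z^i)>\eta\rho_i>\eta R/8.$$

For $i=0$, the greedy order gives $h_1(z^0)\ge\rho_1$. By (5) and $\Lambda\ge65$, we get $\Delta(z^0)\ge R/8-R/16\ge\eta R/8$. So $M_{ii}\ge1$ for all $i$.

Write $M=M^-+M^+$, where $M^+$ is the strictly upper triangular part, and put $Q=16(n+1)/\eta$. The three estimates give

$$\det M^-\ge1,\qquad\|M^-\|\le Q,\qquad\|M^+\|\le 2Q/(\Lambda-1).$$

Since $M$ has rank at most $d$, all but the $d$ largest singular values of $M^-$ are at most $\|M^+\|$. Therefore

$$1\le\det M^-\le Q^{n+1}\Big(\frac2{\Lambda-1}\Big)^{n+1-d}.$$

The right-hand side is less than 1, because $\Lambda-1>2Q^{(n+1)/(n+1-d)}$. This is a contradiction. ∎

### Proof of Theorem 3

In all three parts, $\Omega$ is a disjoint union of groups of $T$ items each. For a set $S$, let $\xi_a$ be the fraction of group $a$ that lies in $S$. After $T$ rounds, $\sum_a\xi_a=1$.

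Parts (a) and (b) share a kernel construction. Let $F_1,\dots,F_d$ be normalized monotone submodular functions whose marginal gains $\Delta_i$ lie in $[0,1]$. Set

$$k(z,z')=\frac1d\sum_i\Delta_i(z)\Delta_i(z').$$

This kernel has rank at most $d$, and $k(z,z)\le1$. For every probability vector $\pi$, the marginal gain function of $d^{-1/2}\sum_i\pi_iF_i$ has RKHS norm at most $\|\pi\|_2\le1$.

**Part (a).** Take $d$ groups and define

$$u_0(\xi)=\prod_a\big(1-\min\{\xi_a,1/n\}\big),\qquad u_i(\xi)=(1-\xi_i)\prod_{a\ne i}\big(1-\min\{\xi_a,1/n\}\big)\quad(1\le i\le d).$$

Let $F_i=T(1-u_i)$. Each factor is a nonincreasing, convex, 1-Lipschitz function of its own coordinate, with values in $[0,1]$. So $F_i$ is monotone submodular with marginal gains in $[0,1]$. Instance $i\in\{1,\dots,d\}$ has payoff $F_i/\sqrt d$. Group $i$ attains its optimum $T/\sqrt d$.

Fix the algorithm's random seed and run it on the feedback generated by $F_0/\sqrt d$. At the end, at most $n-1$ groups have $\xi_a>1/n$. For every other group $i$, the functions $u_i$ and $u_0$ agree on all sets visited, so the algorithm makes the same choices on instance $i$.

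Since $1-v\ge(1-1/n)^{nv}$ for $0\le v\le1/n$, the final set satisfies $u_i=u_0\ge(1-1/n)^n$. Thus, for each seed, at least $d-n+1$ instances have $\mathrm{ALG}_T\le\alpha(n)\mathrm{OPT}_T$. Averaging over the seed and over $i$ proves (a).

**Part (b).** Let $d=16L$ and $n=\lfloor L/(96\ln(L+1))\rfloor$, with $L$ large enough that $n\ge16$. Index the groups by $a\in[16]^L$.

*The functions.* For weights $v_a\in[0,1/2]$, put $p_a(\xi_a)=v_a\max\{\xi_a-1/n,0\}$. For a set $J$ of groups, let $P_J=\prod_{b\notin J}(1-\xi_b)$. Define

$$u^v=P_\varnothing+\sum_ap_a(\xi_a)P_{\{a\}}.$$

Using right derivatives, for $c\ne a$,

$$-\partial_au^v=(1-p_a')P_{\{a\}}+\sum_{b\ne a}p_bP_{\{a,b\}}\ge0,$$

$$\partial_c\partial_au^v=(1-p_a'-p_c')P_{\{a,c\}}+\sum_{b\ne a,c}p_bP_{\{a,b,c\}}\ge0.$$

Also, $p_a'$ is nondecreasing. Hence $-\partial_au^v$ is nonnegative and nonincreasing in every coordinate, and it equals 1 at the origin. It follows that $T(1-u^v)$ is normalized, monotone and submodular, with marginal gains in $[0,1]$.

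For $(l,c)\in[L]\times[16]$, let $F_{l,c}$ be this function with weights $v_a=\frac12\mathbf 1\{a_l\ne c\}$. These $d$ functions define the kernel. For $\theta\in[16]^L$, let

$$f_\theta=\frac1{L\sqrt d}\sum_lF_{l,\theta_l}=\frac T{\sqrt d}(1-u^v),\qquad v_a=\frac{|\{l:a_l\ne\theta_l\}|}{2L}.$$

The second expression holds because $u^v$ is affine in $v$. Since $u^v\ge0$ and $v_\theta=0$, group $\theta$ attains the optimum $T/\sqrt d$.

*What the learner can find.* Fix the seed. Call group $a$ *exposed* once $\xi_a>1/n$. At most $n-1$ groups are ever exposed, and the feedback depends on $\theta$ only through the weights of exposed groups. So the identity of the $r$-th exposed group is determined by the weights of the first $r-1$.

Each weight takes at most $L+1$ values. Hence all exposed groups belong to a family of at most $(L+1)^n$ groups that does not depend on $\theta$.

Draw $\theta$ uniformly. By the Chernoff bound, a fixed $a$ agrees with $\theta$ in at least $L/8$ coordinates with probability at most $e^{-L/48}$. By a union bound, with probability at least $1-e^{-L/96}$, every exposed group has $v_a\ge7/16$. Assume this event.

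*The final value.* Let $H=\{a:\xi_a\ge8/n\}$ at the end, and put $s=\sum_{a\in H}\xi_a$. For $a\in H$ we have $p_a(\xi_a)\ge\frac7{16}\cdot\frac78\xi_a\ge\xi_a/e$. Let $Z$ be a sum of independent Bernoulli variables with means $\xi_a$, $a\in H$. Dropping nonnegative terms from $u^v$ gives

$$u^v\ge\Big(\Pr[Z=0]+\frac1e\Pr[Z=1]\Big)\prod_{b\notin H}(1-\xi_b).$$

Pointwise, $\mathbf 1\{Z=0\}+\frac1e\mathbf 1\{Z=1\}\ge1-(1-1/e)Z$. So the first factor is at least $1-(1-1/e)s$, which is at least $e^{-s}$ by convexity on $[0,1]$.

Since $1-y\ge e^{-y-y^2}$ on $[0,1/2]$, the second factor is at least $e^{-(1-s)-8/n}$. Therefore $u^v\ge e^{-1-8/n}$, and

$$\mathrm{ALG}_T\le(1-1/e+3/n)\,\mathrm{OPT}_T.$$

By averaging, some $\theta$ satisfies this with probability at least $1-e^{-L/96}$ over the seed. This proves (b).

**Part (c).** Let $d=4L$ and $\nu=L/(2\sqrt T)\le1/2$. Index the groups by $a\in[4]^L$. Give every item of group $a$ the unit feature vector $L^{-1/2}\sum_l\mathbf e_{l,a_l}\in\mathbb R^d$, and use the linear kernel.

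For $\theta\in[4]^L$, let the payoff be modular, with each item of group $a$ worth $\frac\nu L|\{l:a_l=\theta_l\}|$. The RKHS norm is at most $\nu$, and $\mathrm{OPT}_T=\nu T$. The feedback takes values $\pm1$ and has this worth as its mean, so $|\epsilon_t|\le3/2$.

Fix $l$ and all coordinates of $\theta$ other than $\theta_l$. Let $\mathbb P_c$ be the law of the interaction when $\theta_l=c$. Let $\mathbb P_0$ be its law when coordinate $l$ contributes nothing to the mean. Let $N_c$ count the selected items with $a_l=c$.

For $\pm1$ variables with means $y,y'\in[0,1/2]$, the KL divergence is at most $(y-y')^2/(1-y'^2)\le\frac43(y-y')^2$. By the chain rule,

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_c)\le\frac43\Big(\frac\nu L\Big)^2\mathbb E_0N_c=\frac{\mathbb E_0N_c}{3T}.$$

Since $\sum_cN_c=T$, the inequalities of Pinsker and Jensen give

$$\frac14\sum_{c=1}^4\frac{\mathbb E_cN_c}T\le\frac14+\sqrt{\frac1{24}}<\frac12.$$

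Summing over $l$ shows that $\mathbb E\,\mathrm{ALG}_T\le\nu T/2$ for uniform $\theta$. So some $\theta$ has $\mathbb E\mathcal R_T\ge(\frac12-\frac1e)\nu T\ge d\sqrt T/64$. ∎

### Proof of Corollary 4

Apply Theorem 2 with $\lambda=1$, $n=d$ and $\eta=\frac12T^{-1/(2d+4)}$. Since $\mathrm{OPT}_T\le T$, the loss from the factor $1-\eta$ is at most $\eta T$. For fixed $d$ and $\delta$, this loss and the additive term are both $\tilde O(T^{1-1/(2d+4)})$. Hence $\alpha(d+3)$ is attainable, and $\alpha(d)$ is attainable with announced budgets.

Conversely, let $a>\alpha(d)$. By Theorem 3(a) with $n=d$, every algorithm has an instance on which, with probability at least $1/d$,

$$a\,\mathrm{OPT}_T-\mathrm{ALG}_T\ge(a-\alpha(d))T/\sqrt d.$$

Taking $\delta<1/d$ shows that $a$ is not attainable, even with announced budgets. The asymptotic formula follows from $\alpha(N)=1-\frac1e+\frac1{2eN}+O(N^{-2})$. ∎
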